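# Optimal evaluation complexity for Riemannian direct search under one-sided smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct-search methods minimize a function by comparing its values at trial points. Cavarretta, Goyens, Royer and Yger proved that, on an $m$-dimensional Riemannian manifold, polling well-chosen positive spanning sets yields an $\varepsilon$-stationary point in $\mathcal O(m^2\varepsilon^{-2})$ evaluations. Their proof needs only a quadratic upper bound on the objective. Finite differences reduce the cost to $\mathcal O(m\varepsilon^{-2})$, but they require a quadratic lower bound as well.

In this paper, we obtain the bound $\mathcal O(m\varepsilon^{-2})$ from the upper bound alone, with no logarithmic factor and no dependence on curvature. Our method is deterministic, does not use the smoothness constant, and applies to nonsmooth objectives such as minima of smooth functions. We also prove that the bound is optimal for this class in $\mathbb R^m$, among all deterministic algorithms that use function values, for every $m\ge 50$ and every small $\varepsilon$. The lower bound extends to randomized algorithms unless $\varepsilon$ is exponentially small in $m$.

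## 1 Introduction

A directional direct-search method evaluates the objective along finitely many directions, and moves when one of them gives sufficient decrease [12]. The directions usually form a positive spanning set (PSS). With $r$ directions and cosine measure $\kappa$, a gradient of norm at most $\varepsilon$ is reached in $\mathcal O(r\kappa^{-2}\varepsilon^{-2})$ evaluations [21]. In dimension $m$, the factor $r\kappa^{-2}$ is at least of order $m^2$ for every PSS [8].

On Riemannian manifolds, convergence of retraction-based direct search was established by Kungurtsev et al. [13]. Cavarretta et al. [5, Theorem 3.3] then proved the bound $\mathcal O(r\kappa^{-2}\varepsilon^{-2})$, which gives $\mathcal O(m^2\varepsilon^{-2})$ for their best polling sets. They assume that the pullbacks of $f$ through the retraction $\mathrm R$ have Lipschitz gradients. Their argument only uses the consequence
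$$f(\mathrm R_x(v))\le f(x)+\langle \operatorname{grad}f(x),v\rangle+\tfrac L2\|v\|^2. \tag{1.1}$$
This one-sided inequality, which also drives the analysis of Riemannian gradient descent [3], puts no limit on the negative curvature of $f$.

Bounds that are linear in $m$ have been obtained in two ways. The first is to poll random directions, at the price of a probabilistic guarantee [9]. The second is to estimate the gradient at the current iterate. Taminiau et al. [18] do so on manifolds by finite differences, and need $\mathcal O(m\varepsilon^{-2})$ evaluations. Tao et al. [19] estimate the normalized gradient from $\mathcal O(m)$ randomized comparisons, and comparison methods on manifolds are studied in [17]. The estimates in [18, 19] rely on the two-sided version of (1.1). This is unavoidable: under (1.1) alone, a deterministic procedure needs exponentially many evaluations to find a descent direction at a prescribed point (Proposition 4.1). To our knowledge, $\mathcal O(m^2\varepsilon^{-2})$ has remained the best deterministic bound under (1.1) in general dimension.

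In this paper, we replace the factor $r\kappa^{-2}$ of [5, Theorem 3.3] by $4m$, and we remove $\kappa^{-2}$ from its iteration bound. We assume only a version of (1.1) that does not require differentiability. Before each poll, our method performs a *sweep* of comparisons with geometrically decreasing step lengths, and keeps every improvement. We show that all these comparisons describe the gradient at the point where the sweep *ends*, although that point is unknown when they are made. We then prove a matching lower bound for this class of objectives. As in [5], evaluations are exact. This matters here, because the sweep uses very short steps.

Several ingredients have precedents. Exploratory moves followed by a combined move go back to Hooke and Jeeves [10]. Comparisons serve as signs of directional derivatives in [11, 19], and recovering a direction from signs by merging coordinates in pairs is the dimension coupling of Chen et al. [6]. Our hierarchy of lengths is a finite analogue of Nesterov's lexicographic differentiation [15], and it replaces the random perturbation that Lee et al. [14] use to compute subgradients. The lower bound follows the tradition of hidden paths [20] and hidden directions [4]. Recursive constructions, with nested rooms, were recently used for first-order lower bounds in fixed dimension [22, 23], and lower bounds for function-value methods appear in [16]. These works concern Lipschitz or Hölder gradients, whereas our lower bound concerns the larger one-sided class.

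Section 2 describes the method, and Section 3 bounds its complexity. Section 4 contains the lower bounds, and Section 5 lists the questions left open.

**Notations:** Throughout, $\mathcal M$ is a Riemannian manifold of dimension $m\ge1$. Norms and inner products are those of the relevant tangent space, and $A^*$ is the adjoint of a linear map $A$. We set
$$\theta:=\frac1{100\sqrt m}.$$

## 2 Riemannian direct search with sweeps

### 2.1 Background on retractions

A retraction is a smooth map $(x,v)\mapsto \mathrm R_x(v)\in\mathcal M$, defined for tangent vectors $v\in \mathrm T_x\mathcal M$, with $\mathrm R_x(0)=x$ and $\mathrm{DR}_x(0)=\mathrm{Id}$ [2]. As in [5], we suppose that it is defined at least for $\|v\|\le\varrho_0$, where $\varrho_0>0$. A sweep takes place in a ball on which the retraction is almost linear.

**Definition 2.1.** A number $\delta_{\max}(x)\in(0,\varrho_0/2]$ is a *probing radius* at $x$ if the following holds for all $v,v'\in \mathrm T_x\mathcal M$ of norm at most $2\delta_{\max}(x)$, with $y=\mathrm R_x(v)$ and $A=\mathrm{DR}_x(v)$:

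1. the singular values of $A$ lie in $[1-\theta,1+\theta]$;
2. $\mathrm R_x(v')=\mathrm R_y(\xi)$ for some $\xi\in \mathrm T_y\mathcal M$ with $\|\xi-A(v'-v)\|\le\theta\|v'-v\|$.

**Lemma 2.1.** *Every point of $\mathcal M$ has a probing radius.*

**Proof.** The first property holds for small $v$ by continuity. By the inverse function theorem, $(y,\xi)\mapsto(y,\mathrm R_y(\xi))$ is a diffeomorphism near $(x,0)$. Hence $\xi(v,v')=\mathrm R_{\mathrm R_x(v)}^{-1}(\mathrm R_x(v'))$ is well defined and smooth near $(0,0)$. At $v'=v$ it vanishes, and its derivative in $v'$ equals $A$. Thus $\|\xi-A(v'-v)\|=\mathcal O(\|v'-v\|^2)$ uniformly near $(0,0)$, which gives the second property. ∎

A probing radius depends only on $\mathcal M$ and $\mathrm R$. Choosing one costs no evaluation of $f$, and its size does not enter our bounds. In $\mathbb R^m$ with $\mathrm R_x(v)=x+v$, every radius qualifies.

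### 2.2 The algorithm

Algorithm 1 describes the sweep. It accesses $f$ only through the routine Test, which costs one new evaluation per call.

> **Algorithm 1: Sweep$(x,\delta)$**
>
> Set $v:=0\in \mathrm T_x\mathcal M$. For a unit vector $d\in \mathrm T_x\mathcal M$, the routine **Test**$(d)$ acts as follows. If $f(\mathrm R_x(v+\delta d))<f(\mathrm R_x(v))$, it sets $v:=v+\delta d$ and answers $+1$. Otherwise it answers $-1$. In both cases it then sets $\delta:=\theta\delta$.
>
> 1. Let $W_0$ be any orthonormal basis of $\mathrm T_x\mathcal M$.
> 2. For $j=1,2,\dots$, while $|W_{j-1}|>1$, split $W_{j-1}$ into pairs and copy the leftover vector, if any, into $W_j$. For each pair $(a,b)$:
>    - Set $a:=\mathrm{Test}(a)\,a$, then $b:=\mathrm{Test}(b)\,b$. Let $w(\phi):=a\cos\phi+b\sin\phi$ and $I:=[0,\pi/2]$.
>    - Repeat $j$ times: with $\phi$ the midpoint of $I$, keep the right half of $I$ if $\mathrm{Test}(w'(\phi))=+1$, and the left half otherwise.
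>    - Add $w(\phi)$ to $W_j$, where $\phi$ is the midpoint of the final interval.
> 3. Let $w$ be the remaining vector, and set $w:=\mathrm{Test}(w)\,w$.
> 4. With $A:=\mathrm{DR}_x(v)$, return $y:=\mathrm R_x(v)$ and $d:=Aw/\|Aw\|$.

Each family $W_j$ is orthonormal, and the output satisfies $f(y)\le f(x)$. Algorithm 2 polls the single direction returned by the sweep. Its acceptance test and step size rule are those of [5, Algorithm 1].

> **Algorithm 2: Direct search with sweeps**
>
> **Input:** $x_0\in\mathcal M$, $0<\alpha_0\le\alpha_{\max}\le\varrho_0$, $c>0$, $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$.
>
> For $k=0,1,\dots$:
>
> 1. Compute $(y_k,d_k):=\mathrm{Sweep}\big(x_k,\min\{\theta\alpha_k,\delta_{\max}(x_k)\}\big)$.
> 2. If $f(\mathrm R_{y_k}(\alpha_kd_k))<f(y_k)-\frac c2\alpha_k^2$, the iteration is *successful*. Set $x_{k+1}:=\mathrm R_{y_k}(\alpha_kd_k)$ and $\alpha_{k+1}:=\min\{\gamma_{\rm inc}\alpha_k,\alpha_{\max}\}$.
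> 3. Otherwise it is *unsuccessful*. Set $x_{k+1}:=y_k$ and $\alpha_{k+1}:=\gamma_{\rm dec}\alpha_k$.

## 3 Complexity analysis

Section 3.1 states our assumptions and analyzes one sweep. Section 3.2 derives the complexity bound.

### 3.1 Assumptions and intermediate lemmas

**Assumption 3.1.** The function $f:\mathcal M\to\mathbb R$ is bounded below by $f_{\rm low}$.

We write $\Delta:=f(x_0)-f_{\rm low}$ and $\mathcal L:=\{x: f(x)\le f(x_0)\}$. All points $x_k$ and $y_k$ belong to $\mathcal L$.

**Assumption 3.2.** There is $L\ge0$ such that, for each $x\in\mathcal L$, some $g\in \mathrm T_x\mathcal M$ satisfies
$$f(\mathrm R_x(v))\le f(x)+\langle g,v\rangle+\tfrac L2\|v\|^2\qquad\text{whenever }\|v\|\le\varrho_0. \tag{3.1}$$

Let $G(x)$ be the set of all such vectors $g$. We call $x$ *$\varepsilon$-stationary* if $\|g\|\le\varepsilon$ for **every** $g\in G(x)$. If $f$ is differentiable at $x$, then $G(x)=\{\operatorname{grad}f(x)\}$, and this is the usual notion.

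**Remark 3.1.** Assumption 3.2 follows from [5, Assumption 3.2], and it is much weaker. It holds for any pointwise minimum of functions satisfying (1.1), with the same $L$. In that case $G(x)$ contains the gradient of every active function. Examples include $x\mapsto-\|Bx\|_1$ on the sphere, for a matrix $B$, and truncated least squares on rotation groups.

The first lemma is the key step. It applies (3.1) at a single point, the end of the sweep, and uses that this point is at least as good as every point tried.

**Lemma 3.1.** *Under Assumption 3.2, run $\mathrm{Sweep}(x,\delta)$ with $x\in\mathcal L$ and $0<\delta\le\min\{\theta\varrho_0,\delta_{\max}(x)\}$. Let $y$ and $A$ be as in its last step, and let $g\in G(y)$. If the $p$-th test has direction $d^p$ and answer $\sigma_p$, then*
$$\sigma_p\langle -A^*g,d^p\rangle\ge-\big(4\theta\|g\|+L\delta\big).$$

**Proof.** The $p$-th test uses the length $\delta_p=\theta^{p-1}\delta$, so all vectors tried have norm at most $2\delta$. Let $v_p$ be the value of $v$ after this test, and let $\bar v$ be its final value. For either answer, the two vectors compared in the test are $v_p$ and
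$$v_p':=v_p-\sigma_p\delta_pd^p .$$
Since the sweep never increases $f$,
$$f(\mathrm R_x(v'_p))\ge f(\mathrm R_x(v_p))\ge f(y). \tag{3.2}$$

The later moves are short: $\|\bar v-v_p\|\le\sum_{i>p}\delta_i\le2\theta\delta_p$. Definition 2.1, applied to $\bar v$ and $v'_p$, provides $\xi$ with $\mathrm R_y(\xi)=\mathrm R_x(v_p')$ and
$$\|\xi+\sigma_p\delta_pAd^p\|\le\theta\|v'_p-\bar v\|+\|A(v_p-\bar v)\|\le\theta(1+2\theta)\delta_p+2\theta(1+\theta)\delta_p\le4\theta\delta_p .$$
In particular $\|\xi\|\le(1+5\theta)\delta_p\le\sqrt2\,\delta_p\le\varrho_0$. Combining (3.2) with (3.1) at $y$ gives
$$0\le\langle g,\xi\rangle+\tfrac L2\|\xi\|^2\le\sigma_p\delta_p\langle-A^*g,d^p\rangle+4\theta\delta_p\|g\|+L\delta_p^2 .$$
Dividing by $\delta_p$ and using $\delta_p\le\delta$ proves the claim. ∎

The next lemma concerns only the list of answers. It therefore applies to a vector $h$ that is determined after the sweep.

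**Lemma 3.2.** *A sweep makes at most $4m-3$ tests. Suppose that $h\in \mathrm T_x\mathcal M$ and $\eta\ge0$ satisfy $\sigma_p\langle h,d^p\rangle\ge-\eta$ for every test. Then the final vector $w$ satisfies*
$$\langle h,w\rangle\ge0.9\,\|h\|-7\sqrt m\,\eta .$$

**Proof.** We have $|W_j|=\lceil m/2^j\rceil$, so $|W_j|-1\le(m-1)2^{-j}$. Round $j$ treats $p_j=|W_{j-1}|-|W_j|\le m2^{1-j}$ pairs. The number of tests is
$$1+\sum_{j\ge1}(2+j)p_j=1+2(m-1)+\sum_{j\ge0}(|W_j|-1)\le4m-3 .$$

Consider a pair $(a,b)$ of round $j$, after its signs have been set. Let $\psi(\phi)=\langle h,w(\phi)\rangle$ and $S=(\langle h,a\rangle^2+\langle h,b\rangle^2)^{1/2}$, so that $\psi^2+\psi'^2=S^2$. The first two tests give
$$\psi'(0)=\langle h,b\rangle\ge-\eta,\qquad \psi'(\pi/2)=-\langle h,a\rangle\le\eta .$$
Each bisection preserves the inequalities $\psi'\ge-\eta$ at the left end of $I$ and $\psi'\le\eta$ at its right end. By continuity, the final interval contains a point $\phi^*$ with $|\psi'(\phi^*)|\le\eta$, and then $|\psi(\phi^*)|\ge S-\eta$. Its midpoint $\phi$ is within $\omega_j:=\pi/2^{j+2}$ of $\phi^*$. Hence
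$$|\psi(\phi)|=\big|\psi(\phi^*)\cos(\phi-\phi^*)+\psi'(\phi^*)\sin(\phi-\phi^*)\big|\ge S\cos\omega_j-\sqrt2\,\eta .$$

Let $N_j=(\sum_{u\in W_j}\langle h,u\rangle^2)^{1/2}$, so that $N_0=\|h\|$. The last inequality and the triangle inequality in $\ell^2$ give
$$N_j\ge N_{j-1}\cos\omega_j-\eta\sqrt{2p_j}.$$
By Viète's formula, $\prod_{j\ge1}\cos\omega_j=\frac{\sin(\pi/4)}{\pi/4}>0.9$. Moreover $\sum_j\sqrt{2p_j}\le\sqrt{2m}\sum_{i\ge0}2^{-i/2}\le5\sqrt m$. Therefore $|\langle h,w\rangle|\ge0.9\|h\|-5\sqrt m\,\eta$. The last test ensures $\langle h,w\rangle\ge-\eta$, which implies $\langle h,w\rangle\ge|\langle h,w\rangle|-2\eta$. ∎

We can now bound the gradient at an unsuccessful iteration. In contrast with [5, Lemma 3.1], no cosine measure appears.

**Lemma 3.3.** *Under Assumption 3.2, every iteration $k$ and every $g\in G(y_k)$ satisfy*
$$\langle-g,d_k\rangle\ge0.6\,\|g\|-0.1\,L\alpha_k . \tag{3.3}$$
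*If the iteration is unsuccessful, then $\|g\|\le(L+c)\alpha_k$.*

**Proof.** By Lemma 3.1, we may apply Lemma 3.2 with $h=-A^*g$ and $\eta=4\theta\|g\|+L\theta\alpha_k$. Since $\|h\|\ge0.99\|g\|$ and $\sqrt m\,\theta=0.01$,
$$\langle-g,Aw\rangle\ge(0.891-0.28)\|g\|-0.07L\alpha_k .$$
Dividing by $\|Aw\|\in[0.99,1.01]$ gives (3.3).

If the iteration is unsuccessful, (3.1) yields $-\frac c2\alpha_k^2\le\alpha_k\langle g,d_k\rangle+\frac L2\alpha_k^2$. Together with (3.3), this gives $0.6\|g\|\le(0.6L+0.5c)\alpha_k$. ∎

### 3.2 Main results

It remains to count iterations, which we do by the standard argument of [5, 21].

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $\varepsilon>0$, and set $\underline\alpha:=\min\{\alpha_0,\gamma_{\rm dec}\varepsilon/(L+c)\}$. Algorithm 2 has an unsuccessful iteration with step size at most $\varepsilon/(L+c)$. If $K$ is the first one, then $y_K$ is $\varepsilon$-stationary and*
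$$K\le\Big(1+\frac{\log\gamma_{\rm inc}}{|\log\gamma_{\rm dec}|}\Big)\frac{2\Delta}{c\,\underline\alpha^2}+\frac{\log(\alpha_0/\underline\alpha)}{|\log\gamma_{\rm dec}|}. \tag{3.4}$$
*Iterations $0,\dots,K$ use at most $4m(K+1)$ evaluations. In particular, for $\varepsilon\in(0,1)$, an $\varepsilon$-stationary point is reached within*
$$C\varepsilon^{-2}\ \text{ iterations}\qquad\text{and}\qquad 4C\,m\,\varepsilon^{-2}\ \text{ function evaluations},$$
*where $C$ depends only on $\gamma_{\rm dec},\gamma_{\rm inc},\alpha_0,c,L$ and $\Delta$.*

**Proof.** Let $k$ be such that no earlier iteration is unsuccessful with step size at most $\varepsilon/(L+c)$. The step size decreases only at unsuccessful iterations, so $\alpha_0,\dots,\alpha_k\ge\underline\alpha$.

Let $S$ and $U$ count the successful and unsuccessful iterations before $k$. Each success lowers $f$ by at least $c\underline\alpha^2/2$, and no step raises it. Thus $S\le2\Delta/(c\underline\alpha^2)$. The inequality $\underline\alpha\le\alpha_k\le\alpha_0\gamma_{\rm inc}^S\gamma_{\rm dec}^U$ gives
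$$U\,|\log\gamma_{\rm dec}|\le S\log\gamma_{\rm inc}+\log(\alpha_0/\underline\alpha).$$
So $k=S+U$ is at most the right-hand side of (3.4). Hence $K$ exists and satisfies (3.4), and $y_K$ is $\varepsilon$-stationary by Lemma 3.3.

By Lemma 3.2, an iteration costs at most $4m-2$ evaluations, and one more is needed for $f(x_0)$. The last claim follows from (3.4) and $\log(1/\varepsilon)\le\varepsilon^{-2}$. ∎

The shortest probe of a sweep has relative length $m^{-\mathcal O(m)}$. Under the two-sided hypothesis of [5], such short probes can be avoided.

**Corollary 3.1.** *Let Assumption 3.1 hold. Suppose that, for each $x\in\mathcal L$, the gradient of $f\circ \mathrm R_x$ is $L$-Lipschitz on the ball of radius $\varrho_0$. Then Theorem 3.1 also holds for the variant in which every sweep keeps $v=0$ and $\delta=\theta\alpha_k$ throughout.*

**Proof.** Now $y_k=x_k$ and $d_k=w$. Let $h=-\operatorname{grad}f(x_k)$. For every unit vector $d$,
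$$|f(\mathrm R_{x_k}(\delta d))-f(x_k)+\delta\langle h,d\rangle|\le L\delta^2/2 .$$
Lemma 3.2 therefore applies with $\eta=L\delta/2$ and gives (3.3). The rest of the argument is unchanged. ∎

This variant is [5, Algorithm 1] with the polling set $\{d_k\}$, and it needs no probing radius. The evaluations used to build $d_k$ are included in the count.

## 4 Lower bounds

In this section, $\mathcal M=\mathbb R^m$, $\mathrm R_x(v)=x+v$ and $x_0=0$. Algorithms may evaluate $f$ exactly, at arbitrary points chosen adaptively. Section 4.1 explains why the sweep has to move. Sections 4.2 and 4.3 show that Theorem 3.1 is optimal.

### 4.1 Descent directions at a prescribed point

Concave functions satisfy (3.1) with $L=0$. Even for them, the gradient at a given point cannot be estimated at a reasonable cost.

**Proposition 4.1.** *Consider a deterministic procedure that makes fewer than $\frac12e^{m/8}$ evaluations and returns a vector $d$. There is a concave $C^\infty$ function $f$ with $\|\nabla f(0)\|=1$ on which the output satisfies $\langle\nabla f(0),d\rangle\ge0$.*

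**Proof.** Run the procedure on the strictly concave function $f_0(x)=-\frac12\|x\|-\|x\|^2$. Let $x^1,\dots,x^N$ be its distinct nonzero queries, and let $d$ be its output. Each cap $\{g:\langle g,x^i\rangle\le-\frac12\|x^i\|\}$ covers at most a fraction $e^{-m/8}$ of the unit sphere [1, Lemma 2.2]. So some unit vector $g$ with $\langle g,d\rangle\ge0$ lies outside all these caps.

Let $f_1$ be the minimum of $\langle g,\cdot\rangle$ and of the tangent planes of $f_0$ at the points $x^i$. By strict concavity and the choice of $g$, it equals the $i$-th tangent plane near $x^i$, and it equals $\langle g,\cdot\rangle$ near $0$. Convolution with a narrow, smooth, even probability kernel preserves these properties. The resulting function $f$ agrees with $f_0$ at all queries, and $\nabla f(0)=g$. ∎

### 4.2 A family of hard objectives

Our objectives have a valley that follows a polygonal path, and each edge of the path will cost $\lfloor m/2\rfloor$ evaluations. Edges of very different lengths let the path escape from earlier queries. A wide and shallow room around each vertex hides the later part of the valley.

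We make no attempt to optimize constants. For $j\ge0$, set
$$\rho_0=2^{500},\qquad\rho_{j+1}=\rho_j^{1.1},\qquad \ell_j=\rho_{j+1}/4,\qquad\beta_j=32\rho_j^{-0.1},$$
and let $n_j$ be the least power of two that is at least $(\rho_j/\rho_0)^{1.2}$. Since $\rho_{j+1}\ge2^{50}\rho_j$, we have $1=n_0<n_1<\cdots$ and
$$\beta_j\ell_j=8\rho_j,\qquad\beta_j\le\rho_j^{-0.09},\qquad 1\le\Lambda:=\sum_{j\ge0}\frac{\ell_j}{n_j}\le\frac{\rho_0^{1.1}}2,\qquad\Lambda n_j\le\rho_j^{1.2}. \tag{4.1}$$

The *rank* $\nu(t)$ of an integer $t\ge1$ is the largest $j$ such that $n_j$ divides $t$. We set $\nu(0)=\infty$ and $\rho_\infty=\infty$. Let $[t]_j$ be the largest multiple of $n_j$ not exceeding $t$. Given unit vectors $u_1,\dots,u_T$, define $z_0=0$, $s_0=0$ and
$$z_t=z_{[t]_{\nu(t)+1}}+\ell_{\nu(t)}u_t,\qquad s_t=s_{t-1}+\ell_{\nu(t)} .$$

If $[t]_i\ne[t]_{i+1}$, then $[t]_i$ has rank $i$, and the vertices with these two indices are at distance $\ell_i$. Summing over $i<j$ gives the first inequality below, and counting multiples of each $n_i$ gives the other two:
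$$\|z_t-z_{[t]_j}\|\le\rho_j/2,\qquad s_t-s_{[t]_j}\le\Lambda n_j,\qquad s_t\le\Lambda t. \tag{4.2}$$

For $t<T$ and $k=\nu(t+1)$, let $e_t=z_{[t]_{k+1}}-z_t$. This vector depends only on $u_1,\dots,u_t$, and $\|e_t\|\le2\ell_k$ by (4.2). We join $z_t$ to $z_{t+1}$ by
$$z(s_t+\lambda)=z_t+\lambda\,(u_{t+1}+e_t/\ell_k),\qquad0\le\lambda\le\ell_k. \tag{4.3}$$
The path $z(\cdot)$ has speed at most $3$.

For $\rho\in[1,\infty]$, define $H_\rho$ on $[0,\infty)$ by $H_\rho(0)=0$ and $H_\rho'(d)=\min\{d,1\}+(d-\rho)_+$. Then $H_\rho(\|\cdot\|)$ has a $1$-Lipschitz gradient, and
$$H_\rho(d)=\tfrac12d^2\ \text{ for }d\le1,\qquad H_\rho(d)\le d\ \text{ for }d\le\rho,\qquad H_\rho(d)\ge\tfrac12(d-\rho)_+^2 .$$
Finally, let $F_t(x)$ be the minimum of the following *valley pieces* and *room pieces*:
$$\tfrac12\|x-z(s)\|^2-s\quad(0\le s\le s_t),\qquad H_{\rho_{\nu(a)}}(\|x-z_a\|)-s_a\quad(a=0,\dots,t).$$

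**Lemma 4.1.** *The following properties hold for all unit vectors $u_1,\dots,u_T$.*

1. *We have $F_T(0)\le0$ and $F_T\ge-\Lambda T$. The gradient of any piece active at $x$ satisfies (3.1) for $F_T$, with $L=1$ and for all $v$.*
2. *If $\|x-z_T\|\ge1$, some piece of $F_T$ active at $x$ has a gradient of norm at least $1/3$.*
3. *If $r:=\|x-z_t\|\ge\rho_0$, then $F_t(x)\le r^{3/2}-s_t$.*

**Proof.** Part 1 follows from (4.2), because every piece lies above $F_T$ and has a $1$-Lipschitz gradient.

For part 2, take an active piece. If its center is at distance at least $1$ from $x$, its gradient has norm at least $1$. Otherwise it coincides near $x$ with a valley piece whose parameter satisfies $s<s_T$. That parameter minimizes $\frac12\|x-z(s)\|^2-s$, so the right derivative in $s$ is nonnegative:
$$-\langle x-z(s),z'(s+)\rangle-1\ge0 .$$
Hence the gradient $x-z(s)$ has norm at least $1/3$.

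For part 3, let $i\ge0$ be minimal with $r\le\rho_{i+1}/2$, so that $\rho_i\le2r$. The index $a=[t]_{i+1}$ has rank at least $i+1$, and $\|x-z_a\|\le\rho_{i+1}$ by (4.2). The room piece at $z_a$, together with (4.1) and (4.2), gives
$$F_t(x)+s_t\le\rho_{i+1}+\Lambda n_{i+1}\le2\rho_i^{1.32}\le2(2r)^{1.32}\le r^{3/2}.\qquad∎$$

We divide the queries of an algorithm into stages $0,\dots,T-1$. For a query $x$ made in stage $\tau\le t$, set
$$j_t(x):=\max\{\nu(a):\tau<a\le t\},$$
with $j_t(x)=0$ if $\tau=t$. The next lemma gives a condition under which extending the path leaves earlier answers unchanged.

**Lemma 4.2.** *Suppose that, for every $t<T$ and every query $x$ made in stages $0,\dots,t$,*
$$\operatorname{dist}\big(u_{t+1},\operatorname{span}\{e_t,\,x-z_t\}\big)\ge\beta_{j_t(x)}. \tag{4.4}$$
*Then every query $x$ of stage $\tau$ satisfies $F_T(x)=F_{\tau+1}(x)$ and $\|x-z_T\|\ge1$.*

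**Proof.** We first show that
$$\|x-z_t\|\ge7\rho_{j_t(x)}\qquad\text{for }\tau<t\le T. \tag{4.5}$$
Let $j=j_t(x)$ and $a=[t]_j$. Then $a>\tau$, $\nu(a)=j$ and $j_{a-1}(x)\le j$. Since $(\beta_j)$ is decreasing, (4.3) and (4.4) at index $a-1$ give $\|x-z_a\|\ge\beta_j\ell_j=8\rho_j$. Now (4.5) follows from (4.2). Taking $t=T$ proves the second claim.

It remains to show that $F_{t+1}(x)=F_t(x)$ for $\tau<t<T$. Let $j=j_t(x)$, $k=\nu(t+1)$ and $r=\|x-z_t\|$, so that $r\ge\rho_j$. For $\lambda\in[0,\ell_k]$, put $d=\|x-z(s_t+\lambda)\|$ and $\mu=\max\{r,\lambda\}$. By (4.4) and the speed bound,
$$d\ge\max\{\beta_j\lambda,\ r-3\lambda\}\ge\beta_j\mu/4\ge8\mu^{0.9}.$$
The middle inequality is obtained by separating the cases $\lambda\le r/4$ and $\lambda>r/4$.

For $\lambda=\ell_k$, inequality (4.5) at index $t+1$ gives $d\ge7\rho_k$, whence $H_{\rho_k}(d)\ge d^2/4$. Thus every piece added in passing from $F_t$ to $F_{t+1}$ has, at $x$, a value of at least
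$$\tfrac14d^2-\lambda-s_t\ge16\mu^{1.8}-\mu-s_t\ge r^{3/2}-s_t .$$
By Lemma 4.1(3), this is at least $F_t(x)$. ∎

### 4.3 Optimality of the evaluation bound

In the next statement, the point returned by an algorithm counts as a query.

**Theorem 4.1.** *There is a universal constant $C_0$ with the following property. Let $m\ge50$, and let $L,\Delta,\varepsilon>0$ satisfy $N:=L\Delta/\varepsilon^2\ge C_0$.*

1. *For every deterministic algorithm, there is a $C^\infty$ function $f$ with $\nabla^2f\preceq LI$ and $f(0)-\inf f\le\Delta$ such that $\|\nabla f\|>\varepsilon$ at each of the first $mN/C_0$ queries.*
2. *Suppose in addition that $N\le2^m$. For every randomized algorithm, there is a function $f$ satisfying Assumption 3.2 and $f(0)-\inf f\le\Delta$ such that, with probability at least $1/2$, none of the first $mN/C_0$ queries is $\varepsilon$-stationary.*

**Proof.** Set $C_0=384\Lambda$, $T=\lfloor N/(64\Lambda)\rfloor$ and $q=\lfloor m/2\rfloor$, so that $qT\ge mN/C_0$. We will take
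$$f(x)=\frac{32\varepsilon^2}{L}\,F\Big(\frac{Lx}{8\varepsilon}\Big).$$
This scaling multiplies gradients by $4\varepsilon$, and the constant in (3.1) by $L/2$. It therefore suffices to find $F$ with constant $2$, with $F(0)-\inf F\le2\Lambda T$, and such that $G(x)$ contains a vector of norm at least $1/3$ at each of the first $qT$ queries.

Split the queries into $T$ stages of $q$ queries, and answer a query $x$ of stage $t$ with $F_{t+1}(x)$. By (4.3), this answer depends on $u_{t+1}$ only through
$$\langle u_{t+1},e_t\rangle\qquad\text{and}\qquad\langle u_{t+1},x-z_t\rangle. \tag{4.6}$$
If (4.4) holds throughout, Lemma 4.2 shows that this simulation coincides with the run on $F_T$. By Lemma 4.1, the function $F=F_T$ then has the required properties.

We use two estimates. First, let $u$ be uniform on the unit sphere of a $p$-dimensional space, with $p\geq3$. Its squared distance to a fixed two-dimensional subspace has the law $\mathrm{Beta}(\frac{p-2}2,1)$. This distance is therefore below $\beta\le1$ with probability $\beta^{p-2}$.

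Second, a query with $j_t(x)=j$ belongs to a stage $\tau\ge[t]_{j+1}$, so there are at most $qn_{j+1}$ such queries. By (4.1) and $m\ge50$,
$$\sum_{j\ge0}qn_{j+1}\beta_j^{\,m-q-3}\le\frac m2\sum_{j\ge0}\rho_j^{\,1.59-0.045m}\le\frac m2\sum_{j\ge0}\rho_j^{-m/100}\le m2^{-5m}\le2^{-m-2}. \tag{4.7}$$

*Deterministic algorithms.* During stage $t$, answer as if the inner products (4.6) were zero. After the stage, let $E$ be the orthogonal complement of $e_t$ and of the $q$ vectors $x-z_t$ from this stage. Then $\dim E\ge m-q-1$. Every unit vector $u_{t+1}\in E$ is consistent with these answers, and satisfies (4.4) for the queries of stage $t$.

Draw $u_{t+1}$ uniformly from the unit sphere of $E$. Its distance to a subspace is at least its distance to the projection of that subspace onto $E$. By (4.7), condition (4.4) fails for some earlier query with probability less than one. So a valid $u_{t+1}$ exists, and we fix it before starting the next stage.

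It remains to make the function smooth. Let $x^i$ range over the distinct queries and the origin. Let $g^i$ be the gradient of a piece of $F_T$ active at $x^i$, chosen with $\|g^i\|\ge1/3$ when $x^i$ is a query. Define
$$\tilde F(x)=\min_i\big\{F_T(x^i)+\langle g^i,x-x^i\rangle+\|x-x^i\|^2\big\}.$$
The $i$-th quadratic is at least $F_T(x)+\frac12\|x-x^i\|^2$. Hence $\tilde F\ge F_T$, and only the $i$-th quadratic is active near $x^i$. Also, $\tilde F-\|\cdot\|^2$ is concave.

Convolve $\tilde F$ with a sufficiently narrow, smooth, even probability kernel, and subtract the second moment of the kernel. The result $F$ is $C^\infty$, satisfies $\nabla^2F\preceq2I$ and $F\ge-\Lambda T-1$, and equals $\tilde F$ near each $x^i$. This proves part 1.

*Randomized algorithms.* Fix the random seed of the algorithm, and draw $u_1,\dots,u_T$ independently and uniformly. The vectors $z_t$, $e_t$ and the queries made before stage $t$ are independent of $u_{t+1}$. By (4.7), one of these queries violates (4.4) at index $t$ with probability at most $2^{-m-2}$.

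During stage $t$, the simulation observes at most $q+1$ linear measurements (4.6) of $u_{t+1}$. Orthonormalize the measurement vectors in order, padding them to exactly $q+1$ vectors. Conditionally on $u_1,\dots,u_t$, each vector is determined by the earlier measurements. By rotational invariance, the measurements have the joint law of the first $q+1$ coordinates of $u_{t+1}$. The distance from $u_{t+1}$ to the span of these vectors thus has the law of the norm of its last $p=m-q-1\ge m/3$ coordinates.

For $0<b<1$, the square of this norm is at most $bp/m$ with probability at most $(be^{1-b})^{p/2}$ [7, Lemma 2.2]. Hence the queries of stage $t$ violate (4.4) with probability at most $(3\beta_0)^p\le2^{-m-2}$.

Since $T\le2^m$, condition (4.4) holds for all $t$ with probability at least $1/2$. Averaging over the seed, we find fixed vectors $u_1,\dots,u_T$ for which it holds with probability at least $1/2$ over the seed. This proves part 2. ∎

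The two theorems determine the complexity up to a universal constant.

**Corollary 4.1.** *Let $m\ge50$ and $L\Delta\ge C_0\varepsilon^2$. Under Assumptions 3.1 and 3.2 on $\mathbb R^m$, the optimal worst-case number of evaluations for a deterministic algorithm to return an $\varepsilon$-stationary point is*
$$\Theta\big(m\,L\Delta\,\varepsilon^{-2}\big).$$

**Proof.** The lower bound is Theorem 4.1. For the upper bound, run Algorithm 2 with $c=L$, $\alpha_0=\alpha_{\max}=\varepsilon/(2L)$, $\gamma_{\rm inc}=2$ and $\gamma_{\rm dec}=1/2$, and return $y_K$. By Theorem 3.1, this takes at most $256\,mL\Delta\varepsilon^{-2}+8m$ evaluations. ∎

## 5 Conclusion

We have reduced the evaluation bound for deterministic Riemannian direct search from $\mathcal O(m^2\varepsilon^{-2})$ to $\mathcal O(m\varepsilon^{-2})$, assuming only a quadratic upper bound on the objective. For this class in $\mathbb R^m$ with $m\ge50$, the resulting dependence on $m$, $L$, $\Delta$ and $\varepsilon$ is optimal. Randomization gains at most a constant factor as long as $L\Delta/\varepsilon^2\le2^m$.

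Two questions remain open. Outside the setting of Corollary 3.1, our sweep uses a number of length scales proportional to $m$, and we do not know whether a deterministic method can be as efficient when evaluations have only inverse-polynomial accuracy. In addition, our hard objectives have large negative curvature, so Theorem 4.1 does not settle the complexity of the smaller class with Lipschitz gradients.
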